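# A Sharp Spectral Threshold for Generalization under Wasserstein Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein risk minimization (WRM) attacks a classifier by maximizing its loss minus a quadratic penalty with coefficient $\lambda$. Farnia, Zhang and Tse proved a margin bound for smooth networks under this attack. It requires $\lambda$ to exceed an explicit polynomial $\lambda_*$ in the spectral norms, and it diverges as $\lambda$ approaches $\lambda_*$. We show that $\lambda_*$ is the exact threshold, for every depth and every choice of spectral norms. Above it, networks of width $h$ with bounded Frobenius norms generalize from $\widetilde O(h)$ samples. For every penalty below it, ELU networks in the same class need $\Omega(h^3)$ samples at a constant margin, although they have only $O(h^2)$ weights. The cause is that the attack on a shallow network can evaluate a circuit of depth $\Omega(h)$. For a piecewise quadratic activation we prove that $h^3$ is the exact order. We also find the optimal dependence on the penalty and the margin up to and including the threshold, and show that averaging over a short interval of penalties removes the threshold in binary classification.

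## 1 Introduction

Margin bounds explain generalization through the norms of a network's weights [5, 18]. Farnia, Zhang and Tse [8] extended such bounds to the error under particular adversarial attacks, and used them to motivate spectral normalization. One of their attacks is WRM [20], which perturbs an example $(x,y)$ by

$$\delta\in\arg\max_{\delta}\ \ell(f(x+\delta),y)-\frac{\lambda}{2}\|\delta\|^2. \tag{1}$$

For a smooth network whose $d$ layers have spectral norms $\beta_1,\dots,\beta_d$, put

$$\lambda_*=\Big(\prod_{i=1}^d\beta_i\Big)\sum_{i=1}^d\prod_{j=1}^i\beta_j. \tag{2}$$

Theorem 4 of [8] assumes $\lambda>\lambda_*$. Its bound is essentially the non-adversarial one multiplied by $\lambda/(\lambda-\lambda_*)$.

Both the assumption and the pole might appear removable. The constant (2) comes from a layer-by-layer triangle inequality. The optimal value of (1) generalizes without concavity of the objective [12]. Moreover, Xiao, Sun and Luo [22] bounded the worst-case margin loss over a ball with none of the extra factors in [8], and attributed those factors to the method of proof.

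We show that for the WRM classification error the condition cannot be relaxed by any constant factor. Fix the depth and the spectral and Frobenius norm bounds. For ELU networks with the smooth hinge loss, the number of samples needed for uniform generalization at a small margin $\gamma$ behaves as follows.

| Penalty | Sample complexity | Tightness |
|---|---|---|
| $\lambda>\lambda_*$ | $\widetilde O\big(h\lambda^2\gamma^{-2}(\lambda-\lambda_*+\gamma)^{-2}\big)$ | tight in $\lambda$ and $\gamma$ |
| $\lambda=\lambda_*$ | $\widetilde O(h\gamma^{-4})$ | tight in $\gamma$ |
| $\lambda<\lambda_*$ | $\Omega(h^3)$ | $\Theta(h^3)$ for a quadratic variant of ELU |

In the last regime even parameter counting fails. Without the attack, piecewise polynomial networks of fixed depth have VC dimension $O(h^2\log h)$, whatever their norms [7].

Our contributions are:

1. A proof that $\lambda_*$ is the exact threshold, with a cubic lower bound for every smaller penalty.
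2. A matching cubic upper bound for piecewise quadratic networks.
3. An improved bound for ELU networks that stays finite at $\lambda_*$, with a matching lower bound in $\lambda$ and $\gamma$.
4. A spectrally-normalized bound for the penalty-averaged error, which needs neither smoothness nor a condition on $\lambda$.

## 2 Preliminaries

### 2.1 Neural networks, Norm constraints

We observe $n\ge2$ independent samples $(x,y)$ with $\|x\|\le B$ and $y\in\{1,\dots,m\}$. Vector norms are Euclidean. As in [8], networks have no biases:

$$f(x)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1x))\in\mathbb R^m,\qquad d\ge2.$$

Given $R_i\ge\beta_i>0$, let $\mathcal F_h$ be the class in which each $W_i$ has at most $h$ rows, $\|W_i\|_2\le\beta_i$ and $\|W_i\|_F\le R_i$. Write

$$\Pi_i=\beta_1\cdots\beta_i,\qquad \Pi=\Pi_d,\qquad \Sigma=\sum_{i=1}^d\Pi_i,\qquad \Phi=\Pi^2\sum_{i=1}^d R_i^2/\beta_i^2.$$

Then $\lambda_*=\Pi\Sigma$. The margin of an output $z$ is $M(z,y)=z_y-\max_{j\ne y}z_j$.

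### 2.2 Activations, Training losses

We always assume that $\sigma$ and $\ell(\cdot,y)$ are 1-Lipschitz and that $\sigma(0)=0$. We call them *smooth* if their derivatives are also 1-Lipschitz, as in [8].

Our lower bounds use two smooth activations, both equal to $t$ for $t\ge0$:

- The ELU equals $e^t-1$ for $t<0$.
- The quadratic unit $\sigma_q$ equals $t+t^2/2$ on $[-1,0]$ and $-1/2$ for $t\le-1$.

They use two classes and a smooth loss $\ell(z,y)=\varphi(-M(z,y)/\sqrt2)$ of one of two kinds:

- The smooth hinge loss has $\varphi=\sigma_q+1/2$.
- The cross-entropy loss, scaled to be 1-Lipschitz, has $\varphi(t)=2^{-1/2}\log(1+e^{\sqrt2t})$.

### 2.3 WRM generalization error

Problem (1) has a maximizer. Every maximizer satisfies $\|\delta\|\le\Pi/\lambda$, since otherwise a small move toward the origin would increase the objective.

Let $M_f^\lambda(x,y)$ be the smallest margin $M(f(x+\delta),y)$ among the maximizers. Our lower bounds hold for every other tie-breaking rule too. Define

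$$L_\gamma^\lambda(f)=\Pr\big(M_f^\lambda(X,Y)\le\gamma\big),$$

and let $\widehat L_\gamma^\lambda$ be its empirical version. The *generalization gap* of a class is $\mathbb E\sup_f\big(L_0^\lambda(f)-\widehat L_\gamma^\lambda(f)\big)$.

A class *$\gamma$-shatters* $N$ labelled points if, for every subset $I$ of them, some member has $M_f^\lambda\le0$ on $I$ and $M_f^\lambda>\gamma$ off $I$. Consider the uniform distribution on such a set. For every sample, some member then has zero empirical margin loss and true error at least $1-n/N$. If $N\ge2$, Lemma 2 in the Appendix shows that the gap is at least

$$\tfrac18\min\{1,\sqrt{N/n}\}. \tag{3}$$

## 3 Tight margin-based bounds for WRM attacks

Throughout this section we assume $B\ge2/\beta_1$. We first show how much the bound of [8] can be improved on its own side of the threshold.

**Theorem 1.** *Let $\sigma$ and $\ell$ be smooth and $0<\gamma\le\Pi/(4\Sigma)$. For $\lambda>\lambda_*$ put $A=\lambda/(\lambda-\lambda_*)$. If $\sigma$ is the ELU, allow $\lambda\ge\lambda_*$ and put instead*

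$$A=\frac{\lambda}{\lambda-\lambda_*+\beta_1^2\gamma}. \tag{4}$$

*In every input dimension, with probability at least $1-\eta$, all $f\in\mathcal F_h$ satisfy*

$$L_0^\lambda(f)\le\widehat L_\gamma^\lambda(f)+C\sqrt{\frac{A^2B^2d^2(h+\log n)\Phi}{\gamma^2n}+\frac{\log(2/\eta)}{n}},$$

*where $C$ is an absolute constant.*

*Proof.* See Appendix A.1.

The first case is essentially Theorem 4 of [8]. The new part is (4), which truncates the pole. No further truncation is possible.

**Theorem 2.** *Take the ELU and the smooth hinge loss. Let $\lambda\ge\lambda_*$, let $0<\gamma\le\Pi/(4\Sigma)$, and define $A$ by (4). The networks in $\mathcal F_2$ with one unit per hidden layer $\gamma$-shatter*

$$N\ge\max\Big\{8,\ \frac1{64}\Big(\frac{\beta_1}{\Sigma}\Big)^4\Big(\frac{AB\Pi}{\gamma}\Big)^2\Big\}$$

*points of norm at most $B$ in $\mathbb R^{N+2}$.*

*Proof.* See Appendix A.2.

For fixed width and norms, the worst-case gap is therefore of order $\min\{1,AB/(\gamma\sqrt n)\}$, up to a factor $\sqrt{\log n}$. At $\lambda=\lambda_*$ the sample complexity scales as $\gamma^{-4}$.

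Our main result concerns the other side of the threshold.

**Theorem 3.** *Let $\sigma$ be the ELU or $\sigma_q$. Take the smooth hinge loss and any $0<\lambda<\lambda_*$, or the cross-entropy loss and any $0<\lambda<\lambda_*/(2\sqrt2)$. There is a $\gamma>0$, independent of $h$, with the following property. For every $h\ge15$, the networks in $\mathcal F_h$ with input dimension $h$ and $\|W_i\|_F\le\beta_i$ for all $i$ $\gamma$-shatter*

$$\lfloor(h-3)/6\rfloor^3$$

*points of norm at most $B$.*

*Proof.* See Appendix A.3.

The construction has three steps.

1. Below $\lambda_*$, a network of width one has an input with exactly two optimal attacks. One succeeds and the other fails by a constant margin.
2. We add $O(h)$ units with very small weights. The stationarity equations of (1) in these units reproduce an arbitrary ReLU circuit with $\Theta(h)$ gates, of any depth. The sign of the circuit's output decides which of the two attacks wins.
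3. Such a circuit can read $\Theta(h)$ bits from each of $\Theta(h^2)$ weights.

The next theorem shows that the exponent three is optimal for $\sigma_q$.

**Theorem 4.** *Take $\sigma_q$, the smooth hinge loss and any $\lambda>0$. Over all depth-$d$ networks with width and input dimension at most $h$, the sets $\{M_f^\lambda\le0\}$ have VC dimension $O(d^2h^3)$. No norm constraint is needed.*

*Proof.* See Appendix A.4.

A class of VC dimension $V$ has expected uniform deviation $O(\sqrt{V/n})$ [1]. Hence, for this activation and loss, fixed depth, input dimension $h$ and the margin of Theorem 3, the worst-case gap of $\mathcal F_h$ is

$$\Theta\big(\min\{1,\sqrt{h^3/n}\}\big)\qquad\text{for every }\lambda<\lambda_*.$$

Below the threshold, the norm constraints thus improve the worst case by only a constant factor.

These lower bounds concern uniform guarantees for the exact attack (1), which is the kind of guarantee given in [8]. They do not say that a particular training algorithm overfits, and the cubic construction needs high-precision weights. We have not determined the optimal dependence on depth, or on width above the threshold. For cross-entropy we locate the threshold only within a factor $2\sqrt2$.

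## 4 Averaging over the penalty

The networks of Theorem 3 are tuned to one value of $\lambda$. This tuning is unavoidable. Fix $0<\tau\le1/2$ and let $\nu$ be uniform on $[(1-\tau)/\lambda,\,1/\lambda]$. Define

$$g=\inf\{\ell(z,y):M(z,y)\le0\}-\sup\{\ell(z,y):M(z,y)>\gamma\}.$$

For both binary losses above, $g$ is of order $\min\{\gamma,1\}$. For $m$-class cross-entropy, $g>0$ exactly when $\gamma>\log(m-1)$.

**Theorem 5.** *Let $\lambda,B>0$ and suppose $g>0$. The activation and the loss need not be smooth. With probability at least $1-\eta$, all $f\in\mathcal F_h$ satisfy*

$$\mathbb E_\nu L_0^{1/\nu}(f)\le\mathbb E_\nu\widehat L_\gamma^{1/\nu}(f)+\frac{C(B+\Pi/\lambda)\,d\log n}{\tau g}\sqrt{\frac{(h+\log n)\Phi}{n}}+C\sqrt{\frac{\log(2/\eta)}{n}},$$

*where $C$ is an absolute constant.*

*Proof.* See Appendix A.5.

Averaging over a window of fixed relative length therefore brings the sample complexity from $\Omega(h^3)$ back to $\widetilde O(h)$. The result also covers ReLU networks, which [8] excludes.

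## 5 Related Works

The closest work is [8]. To our knowledge, its WRM bound has not previously been improved or matched by a lower bound. The guarantees in [4, 12, 20] concern the optimal value of a Wasserstein robust objective. Those in [22, 23] concern the worst-case margin or loss over a ball. These optimal values are Lipschitz in the network. The WRM error depends on the location of the maximizer, so our lower bounds do not conflict with those results.

Lower bounds for norm-bounded attacks are known for Gaussian models [19] and for adversarial Rademacher complexity [3, 25]. Montasser, Hanneke and Srebro [17] construct abstract classes whose robust loss has much larger VC dimension than the class itself. Theorems 3 and 4 give a tight polynomial separation for ordinary smooth networks under the penalized attack, with bounded norms and a constant margin.

Several ideas in our proofs come from elsewhere:

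- Bit extraction is due to Bartlett, Maiorov and Meir [7]. Lemma 6 is a special case of the weights-times-units lower bound for deep ReLU networks in [6].
- Xie and Seung [24] used weak feedback to make an energy-based model imitate a feedforward network. Lemma 5 adapts this idea.
- The expressive power of quadratic programs appears in [2, 14].
- Theorem 4 follows the component-counting method of Goldberg and Jerrum [9].
- Theorem 5 starts from the envelope theorem [15].

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We use two standard results.

*Dual Sudakov inequality* [11, 13]. Let $p$ be a seminorm on a Euclidean space and $G$ a standard Gaussian vector. The Euclidean ball of radius $R$ can be split into at most $\exp(C(R\,\mathbb E p(G)/t)^2)$ sets of $p$-diameter at most $t$.

*Margin bound* [1, Theorem 10.1]. Suppose that on any $2n$ points a class of real functions can be split into $\mathcal N$ sets of sup-norm diameter less than $\gamma/2$. Then, with probability at least $1-\eta$, every member $u$ satisfies

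$$\Pr(u\le0)\le\widehat{\Pr}(u\le\gamma)+\sqrt{8\log(2\mathcal N/\eta)/n}.$$

Pad the hidden layers with zero units so that they have width $h$, and let $S=(W_1W_1^T)^{1/2}$. This matrix has the same spectral and Frobenius norms as $W_1$. It also maps each centered ball to the same ellipsoid as $W_1$ does. We may therefore replace $W_1(x+\delta)$ in (1) by $W_1x+S\xi$, where $\xi\in\mathbb R^h$ carries the penalty $\frac\lambda2\|\xi\|^2$. This changes neither the optimal value nor the attacked outputs.

Let $z_i(\xi)$ be the resulting preactivations, and put $F(\xi)=\ell(z_d(\xi),y)$ and $\bar B=B+\Pi/\lambda$.

**Lemma 1.** *Given $2n$ examples and $\omega>0$, the class $\mathcal F_h$ can be split into at most $\exp(C\omega^{-2}(h+\log n)\Phi/\Pi^2)$ cells with the following property. For two networks in one cell, each example, and every $\|\xi\|\le\Pi/\lambda$,*

$$\|z_d(\xi)-\tilde z_d(\xi)\|\le d\omega\Pi\bar B.$$

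*In the smooth case we also have $\|\nabla F(\xi)-\nabla\tilde F(\xi)\|\le d\omega(\Pi+\bar B\lambda_*)$.*

*Proof.* A Gaussian matrix $G$ with $h$ rows satisfies $\mathbb E\max_j\|Gx_j\|\le B(\sqrt h+\sqrt{2\log 2n})$. One with at most $h$ rows and columns satisfies $\mathbb E\|G\|_2\le2\sqrt h$. Apply dual Sudakov to $W_1,S,W_2,\dots,W_d$. This gives the stated number of cells, within which

$$\max_j\|(W_1-\tilde W_1)x_j\|\le\omega\beta_1B,\qquad \|S-\tilde S\|_2\le\omega\beta_1,\qquad \|W_i-\tilde W_i\|_2\le\omega\beta_i\quad(i\ge2).$$

Induction gives $\|z_i\|\le\Pi_i\bar B$ and $\|z_i-\tilde z_i\|\le i\omega\Pi_i\bar B$. With $D_i=\operatorname{diag}\sigma'(z_i)$, we have

$$\nabla F=S\,D_1W_2^T\cdots D_{d-1}W_d^T\,\nabla\ell(z_d,y). \tag{5}$$

Replace the factors one at a time. The weight matrices contribute at most $d\omega\Pi$. The other factors contribute at most $\Pi\sum_i i\omega\Pi_i\bar B\le d\omega\bar B\lambda_*$. ∎

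Take two networks in one cell, with maximizers $\xi,\tilde\xi$ at distance $\Delta$. Replacing factors in (5) gives $\|\nabla F(\xi)-\nabla F(\tilde\xi)\|\le\Pi\sum_i\Pi_i\Delta=\lambda_*\Delta$.

The ELU satisfies $|\sigma'(a)-\sigma'(b)|\le1-e^{-|a-b|}$. Using this for $D_1$ gives the stronger estimate

$$\|\nabla F(\xi)-\nabla F(\tilde\xi)\|\le\lambda_*\Delta-\Pi\big(\beta_1\Delta-1+e^{-\beta_1\Delta}\big), \tag{6}$$

which holds for any two points at distance $\Delta$. Since $\lambda\xi=\nabla F(\xi)$ and $\lambda\tilde\xi=\nabla\tilde F(\tilde\xi)$, we obtain

$$(\lambda-\lambda_*)\Delta+\Pi\big(\beta_1\Delta-1+e^{-\beta_1\Delta}\big)\le d\omega(\Pi+\bar B\lambda_*)\le2d\omega\bar B\lambda. \tag{7}$$

For other activations, omit the second term on the left.

The left side of (7) increases with $\Delta$. Put $\Delta_0=\gamma/(10\Pi)$, so that $\beta_1\Delta_0\le1$. Since $t-1+e^{-t}\ge t^2/3$ on $[0,1]$, the left side at $\Delta_0$ is at least $\lambda\Delta_0/(30A)$.

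Our assumptions give $A\ge1$ and $\bar B\le3B/2$. Choose $\omega=c\gamma/(AB\Pi d)$ with a small absolute constant $c$. Then $\Delta\le\Delta_0$ and $d\omega\Pi\bar B\le\gamma/10$. The attacked outputs differ by at most $\gamma/5$, so their margins differ by less than $\gamma/2$. Lemma 1 and the margin bound finish the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *If a class $\gamma$-shatters $N\ge2$ points, its gap under the uniform distribution on them is at least (3).*

*Proof.* Let $\hat p_i$ be the empirical frequencies and take $I=\{i:\hat p_i<1/N\}$. The corresponding network has $L_0^\lambda-\widehat L_\gamma^\lambda=\frac12\sum_i|\hat p_i-1/N|$.

The centered binomial variable $Z=n\hat p_i-n/N$ has variance $v\in[n/(2N),n/N]$ and fourth moment at most $3v^2+v$. Hölder's inequality gives $\mathbb E|Z|\ge v/\sqrt{3v+1}$. The gap is therefore at least $\frac{N}{2n}\mathbb E|Z|\ge1/(4\sqrt{1+3n/N})$, which implies (3). ∎

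Both lower bounds start from a *chain* with positive weights $b_1,\dots,b_d$:

$$z_1(t)=b_1t,\qquad z_{i+1}(t)=b_{i+1}\sigma(z_i(t)),\qquad f(t)=z_d(t)\,(-1,1)^T/\sqrt2.$$

All examples will have label 1. The margin is then $-\sqrt2z_d(t)$ and the loss is $F_0(t)=\varphi(z_d(t))$. With $P_i=b_1\cdots b_i$,

$$F_0'(t)=P_d\,\varphi'(z_d(t))\prod_{i<d}\sigma'(z_i(t)). \tag{8}$$

For Theorem 2 take $b_i=\beta_i$. By (6), the function $X(t)=t-F_0'(t)/\lambda$ is strictly increasing. Hence the attack sends the input $X(t)$ to $t$.

Put $t_0=\gamma/\Pi$ and $a=\Sigma t_0\le1/4$. On $[-t_0,0]$ we have $z_i'=\Pi_i\exp(\sum_{j<i}z_j)\ge\Pi_i(1-a)$, so $z_i(-t_0)\le-\Pi_it_0(1-a)$. The margin at $-t_0$ is therefore at least $\frac34\sqrt2\gamma>\gamma$. The margin at $0$ is zero.

Since $\varphi'(z)\le e^z$ for $z\le0$, equation (8) gives

$$F_0'(-t_0)\le\Pi e^{-a(1-a)}\le\Pi(1-a+2a^2).$$

Thus $\theta=X(0)-X(-t_0)$ satisfies

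$$0<\theta\le\frac{t_0}{\lambda}\big(\lambda-\lambda_*+2\Sigma^2\gamma\big)\le2\Big(\frac{\Sigma}{\beta_1}\Big)^2\frac{\gamma}{A\Pi}.$$

Also $\theta\le t_0\le B/8$, because $F_0'$ is nondecreasing. Hence $N=\lfloor B^2/(8\theta^2)\rfloor$ is at least $\max\{8,B^2/(16\theta^2)\}$, which is the required size.

Using an orthonormal basis $e_0,\dots,e_{N+1}$, define for $i\in[N]$ and $I\subseteq[N]$

$$x_i=\sqrt2X(0)e_0+\frac B2e_i,\qquad u_I=\frac{e_0}{\sqrt2}-\frac{2\theta}{B}\sum_{i\in[N]\setminus I}e_i+c_Ie_{N+1}.$$

The choice of $N$ lets us pick $c_I$ so that $\|u_I\|=1$. Since $|X(0)|=\Pi/\lambda\le1/\beta_1\le B/2$, we have $\|x_i\|\le B$.

Apply the chain to $t=\langle u_I,x\rangle$. The attack moves only along $u_I$. The value $\langle u_I,x_i\rangle$ is $X(0)$ for $i\in I$ and $X(-t_0)$ otherwise. The points are therefore $\gamma$-shattered. ∎

### A.3 Proof of Theorem 3

We first find a chain with two optimal attacks.

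**Lemma 3.** *Under the assumptions of Theorem 3, there are weights $0<b_i<\beta_i$ and a point $|x_*|<B$ such that $F_0(t)-\frac\lambda2(t-x_*)^2$ has exactly two maximizers $t_-<0<t_+$. Moreover, $F_0'(t_\pm)>0$.*

*Proof.* By (8), the left derivative of $F_0'$ at zero is

$$\kappa(b)=P_d\Big(\varphi'(0)\sum_{i<d}P_i+\varphi''(0^-)P_d\Big).$$

The pair $(\varphi'(0),\varphi''(0^-))$ is $(1,1)$ for the smooth hinge and $(1/2,\,1/(2\sqrt2))$ for cross-entropy. In both cases our assumption gives $\kappa(\beta)>\lambda$.

Fix $b_i\in(\beta_i/2,\beta_i)$ for $i<d$, close enough to $\beta_i$ that $\kappa=\lambda$ for some value $b_d=b^*\in(0,\beta_d)$. Take $b_d\in(b^*,\beta_d)$, so that $\kappa>\lambda$. Write $J_x(t)=F_0(t)-\frac\lambda2(t-x)^2$.

*Zero never maximizes $J_x$.* If $J_x'(0)=0$, then $\kappa>\lambda$ makes $J_x'$ negative just to the left of zero.

*Some input has maximizers of both signs.* Consider the set of $x$ for which $J_x$ has a nonnegative maximizer, and the set for which it has a nonpositive one. Maximizers lie within $\Pi/\lambda$ of $x$, so both sets are closed and nonempty. They cover $\mathbb R$ and therefore share a point $x_*$.

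*There is only one maximizer of each sign.* On $(-\infty,0]$ each factor in (8) is nonnegative, nondecreasing and convex. Hence $J_{x_*}'$ is convex there. Suppose $t_1<t_2<0$ are maximizers. Then $J_{x_*}'$ vanishes at both points and has integral zero between them, so it vanishes on $[t_1,t_2]$. Convexity gives $J_{x_*}'\ge0$ on $[t_2,0]$. This makes zero a maximizer, a contradiction.

On $[0,\infty)$ the function $F_0'(t)=P_d\varphi'(P_dt)$ is concave. Two maximizers $0<t_1<t_2$ would similarly force $J_{x_*}'\le0$ on $[0,t_1]$, again making zero a maximizer.

*Choice of $b_d$.* At $b_d=b^*$ we have, almost everywhere,

$$F_0''=\varphi''(z_d)(z_d')^2+\varphi'(z_d)z_d''<\kappa=\lambda.$$

Indeed, the first term is at most $\varphi''(0^-)P_d^2$. The second vanishes for $t>0$. For $t<0$ we have $0\le z_d''\le P_d\sum_{i<d}P_i$ and $\varphi'(z_d)<\varphi'(0)$. Thus every $J_x$ is strictly concave at $b^*$.

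Now let $b_d\downarrow b^*$. The triples $(x_*,t_-,t_+)$ stay bounded. At any limit point, the last two entries maximize the same strictly concave function, so they coincide. Therefore

$$t_\pm\to0,\qquad F_0'(t_\pm)\to P_d\varphi'(0)>0,\qquad |x_*|\to P_d\varphi'(0)/\lambda\le1/b_1<B.$$

Any $b_d>b^*$ close enough to $b^*$ works. ∎

Fix this chain, and put

$$\gamma=|z_d(t_-)|>0,\qquad \varrho=(B-|x_*|)/2>0.$$

Neither number depends on $h$.

Let $r(t)=\frac12t_+^2$, where $t_+$ here denotes $\max\{t,0\}$. A function

$$Q(u,V)=\sum_{j=1}^k a_j\,r\big(\langle p_j,u\rangle+\langle q_j,V\rangle\big)$$

is *$\alpha$-small* if $\sum_ja_j^2\le\alpha^2$ and $\sum_j\|q_j\|^2\le\alpha^2$. The vectors $p_j$ are unrestricted. The gradient $\nabla_VQ$ is then $\alpha^3$-Lipschitz in $V$. For $\alpha<1$, the problem

$$E_Q(u)=\max_V\ Q(u,V)-\tfrac12\|V\|^2$$

is therefore strongly concave. The next lemma shows that the attack can compare two such values.

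**Lemma 4.** *There is an $\alpha\in(0,1)$, independent of all dimensions, with the following property. Let $\mathcal U$ be a finite set of vectors $u$ with $\|u\|\le2\varrho$ and first coordinate $u_0=\varrho$. Let $Q_+,Q_-$ be $\alpha$-small, with $k$ terms each, and suppose $E_{Q_+}\ne E_{Q_-}$ at every point of $\mathcal U$.*

*Then some network with $2k+3$ units in its first hidden layer, one unit in each later hidden layer, and $\|W_i\|_F\le\beta_i$ behaves as follows at each input $(x_*,u,0)$, $u\in\mathcal U$:*

- *If $E_{Q_+}(u)>E_{Q_-}(u)$, every optimal attack gives a negative margin.*
- *If $E_{Q_+}(u)<E_{Q_-}(u)$, every optimal attack gives a margin greater than $\gamma$.*

*Proof.* In this proof, $C$ depends only on the chain and the fixed parameters of Theorem 3. We choose $\alpha$ small, then $K$ large, then $s>0$ small. Both $K$ and $s$ may depend on $Q_\pm$ and $\mathcal U$.

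*Step 1: the network.* Let $H$ be the map from $z_2$ to the loss along the chain. It is $C^1$ with bounded derivative. By Lemma 3, $\mu_\pm=H'(z_2(t_\pm))>0$. For the $j$th term of $Q_\pm$, define

$$c_j^\pm=\lambda a_j^\pm/\mu_\pm,\qquad \Lambda_j^\pm(t,u,V)=\langle p_j^\pm,u\rangle+\langle q_j^\pm,V\rangle\pm K\big(t-t_\pm u_0/\varrho\big).$$

Let $\psi(t)=\sigma(t)-t$. For both activations, $|\psi'(t)|\le|t|$, and $s^{-2}\psi(-st)\to r(t)$ locally uniformly as $s\to0$. On input $(t,u,v)$, we want to add to the chain's $z_2(t)$ the quantity

$$G_s(t,u,v)=\sum_{\pm,j}c_j^\pm\,\psi\big(-s\Lambda_j^\pm(t,u,v/s)\big).$$

This is a linear combination of $2k$ first-layer units, plus a linear form $\Lambda(t,u,v)$. The units have incoming weights $-q_j^\pm$ on $v$ and $O(s)$ on $(t,u)$. For small $s$, their incoming and outgoing weights have Frobenius norm at most $C\alpha$, and $\Lambda$ has norm at most $C\alpha^2$.

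We implement $\Lambda$ with two more units:

$$\sqrt\alpha\,\Big[\sigma\big(\sqrt\alpha\,u_0+\Lambda/\sqrt\alpha\big)-\sigma\big(\sqrt\alpha\,u_0\big)\Big].$$

For small $\alpha$, both arguments are positive on the open set

$$\Omega=\{\|(t,u,v)\|<B+2\Pi/\lambda,\ u_0>\varrho/2\}.$$

On $\Omega$ the network therefore adds exactly $G_s$ to $z_2$. All new weights together have norm at most $C\sqrt\alpha$. Since $b_i<\beta_i$, the constraints $\|W_i\|_F\le\beta_i$ hold for small $\alpha$.

*Step 2: locating the maximizers.* Fix $\bar u\in\mathcal U$, and let $(t_s,u_s,v_s)$ be any optimally attacked version of $(x_*,\bar u,0)$. It lies within $\Pi/\lambda$ of that input.

The loss depends on $u$ only through the new units, so its gradient in $u$ has norm at most $C\alpha$ everywhere. Stationarity gives $\|u_s-\bar u\|\le C\alpha$. The maximizer therefore lies in $\Omega$ when $\alpha$ is small.

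Stationarity in $v$, together with $|\psi'(t)|\le|t|$, now gives

$$\lambda\|v_s\|\le C\alpha^3\|v_s\|+O(s).$$

For small $\alpha$, the vector $V_s=v_s/s$ is thus bounded as $s\to0$.

*Step 3: the limit.* Uniformly for $(t,u,sV)\in\Omega$ with $V$ bounded, the attack objective equals

$$J_0(t,u)+s^2J_1(t,u,V)+o(s^2),$$

where

$$J_0=F_0(t)-\frac\lambda2(t-x_*)^2-\frac\lambda2\|u-\bar u\|^2,$$

$$J_1=H'(z_2(t))\sum_{\pm,j}c_j^\pm\,r\big(\Lambda_j^\pm(t,u,V)\big)-\frac\lambda2\|V\|^2.$$

The maximizers of $J_0$ are exactly $(t_+,\bar u)$ and $(t_-,\bar u)$. Every limit point of $(t_s,u_s)$ is therefore one of these two.

Compare the attack with the competitor $(t_\pm,\bar u,sV)$, for a fixed $V$. Since $J_0(t_s,u_s)\le\max J_0$, we get

$$J_1(t_s,u_s,V_s)\ge J_1(t_\pm,\bar u,V)-o(1).$$

So every limit point of $(t_s,u_s,V_s)$ maximizes $J_1(t,\bar u,V)$ over $t\in\{t_-,t_+\}$ and all $V$.

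*Step 4: evaluating the limit.* The function $J_1(t_\pm,\bar u,\cdot)$ is strongly concave for every $K$, because its first term has a $C\alpha^3$-Lipschitz gradient.

At $(t_\pm,\bar u)$, the $K$-term vanishes in each $\Lambda_j^\pm$ and equals $-K(t_+-t_-)$ in each $\Lambda_j^\mp$. For large $K$, the function $J_1(t_\pm,\bar u,V)$ therefore agrees with $\lambda\big(Q_\pm(\bar u,V)-\frac12\|V\|^2\big)$ near the maximizer of the latter. By concavity,

$$\max_VJ_1(t_\pm,\bar u,V)=\lambda E_{Q_\pm}(\bar u).$$

Hence $t_s\to t_+$ if $E_{Q_+}(\bar u)>E_{Q_-}(\bar u)$, and $t_s\to t_-$ in the opposite case. Also $G_s\to0$ at the maximizers. The attacked margin thus tends to $-\sqrt2z_d(t_+)<0$ in the first case and to $\sqrt2\gamma$ in the second.

This holds for every choice of maximizers. Since $\mathcal U$ is finite, one $K$ and one $s$ work for all inputs. ∎

A *ReLU circuit* with $k$ gates consists of linear forms

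$$\pi_i(u,Y)=\langle p_i,u\rangle+\sum_{j<i}c_{ij}Y_j,\qquad 1\le i\le k+1.$$

Its gate values are defined in order by $y_i=[\pi_i(u,y)]^+$ for $i\le k$, where $[a]^+=\max\{a,0\}$. Its output is $\pi_{k+1}(u,y)$.

**Lemma 5.** *Suppose a ReLU circuit with $k$ gates has nonzero output at every point of a finite set $\mathcal U$. For each $\alpha\in(0,1)$ there are $\alpha$-small functions $Q_\pm$, with $k+1$ terms each and $V\in\mathbb R^k$, such that $E_{Q_+}-E_{Q_-}$ has the sign of the output throughout $\mathcal U$.*

*Proof.* For $\varepsilon>0$, substitute $Y_i=\varepsilon^{-3i}V_i$ and define

$$Q=\varepsilon\sum_{i=1}^k r\big(\varepsilon^{3i-2}(\pi_i+\varepsilon^3Y_i)\big),\qquad Q_\pm=Q+\varepsilon\,r\big(\pm\varepsilon^{3k+1}\pi_{k+1}\big).$$

The outer coefficients equal $\varepsilon$, and every coefficient of a coordinate of $V$ is $O(\varepsilon)$. All three functions are therefore $\alpha$-small when $\varepsilon$ is small. Moreover,

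$$Q-\tfrac12\|V\|^2=\sum_{i=1}^k\Big(\varepsilon^{6i-3}r(\pi_i+\varepsilon^3Y_i)-\tfrac12\varepsilon^{6i}Y_i^2\Big).$$

At the maximizer $V^*$, differentiate in $Y_j$ and divide by $\varepsilon^{6j}$. This gives

$$Y_j=[\pi_j+\varepsilon^3Y_j]^++\sum_{j<i\le k}\varepsilon^{6(i-j)-3}c_{ij}[\pi_i+\varepsilon^3Y_i]^+=[\pi_j(u,Y)]^++O\big(\varepsilon^3(1+\|Y\|)\big).$$

The implied constant depends only on the circuit and $\mathcal U$. Since $\pi_j$ involves only earlier coordinates, induction on $j$ gives $\|Y-y\|=O(\varepsilon^3(1+\|Y\|))$. Hence $Y\to y$ as $\varepsilon\to0$. For small $\varepsilon$, the value of $\pi_{k+1}$ at $V^*$ has the sign of the circuit's output.

Suppose this sign is positive. Then $Q_+>Q$ at $V^*$, so $E_{Q_+}>E_Q$. Also $Q_-=Q$ near $V^*$, so concavity gives $E_{Q_-}=E_Q$. The negative case is symmetric. ∎

**Lemma 6** (bit extraction; cf. [6, 7]). *ReLU circuits with $3q-1$ gates realize every pattern of strict signs on the $q^3$ points*

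$$(u_0,u',u'',u''')=\varrho\,(1,e_a,e_b,e_l)\in\mathbb R^{3q+1},\qquad a,b,l\in[q].$$

*Proof.* Circuits are positively homogeneous, so we may take $\varrho=1$. The tent map $T(z)=2z-4[z-\frac12]^+$ maps each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Taking successive preimages, choose $\theta_{ab}\in(0,1)$ so that $T^{l-1}(\theta_{ab})-\frac12$ has the sign prescribed for $(a,b,l)$, for every $l\in[q]$. Compute

$$\zeta_1=\sum_{j=1}^q\Big[\sum_{i=1}^q\theta_{ij}u_i'+u_j''-u_0\Big]^+,\qquad \zeta_{j+1}=2\zeta_j-4[\zeta_j-u_0/2]^+\quad(j<q),$$

and output $\sum_{j=1}^q[\zeta_j+u_j'''-u_0]^+-u_0/2$. This uses $q+(q-1)+q$ gates. At the point $(a,b,l)$ we have $\zeta_1=\theta_{ab}$, and the output is $T^{l-1}(\theta_{ab})-\frac12$. ∎

To prove Theorem 3, let $q=\lfloor(h-3)/6\rfloor$ and let $\mathcal U$ be the set in Lemma 6. The $q^3$ inputs $(x_*,u,0)$ have dimension $6q+1$ and norm at most $|x_*|+2\varrho=B$. They do not depend on the sign pattern.

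For each pattern, apply Lemmas 6, 5 and 4 in that order. The resulting network has width $6q+3\le h$ and realizes the pattern with margin $\gamma$. Pad the inputs with zeros to reach dimension $h$. ∎

*Remark.* Theorem 4 of [8] formally inherits a lower bound on the loss gradient near the data, which its proof does not use. Our examples can be taken to satisfy it. The limit in Lemma 3 gives $P_i|x_*|<1$ for $i<d$, and also for $i=d$ with the smooth hinge. The chain's loss therefore has nonzero derivative at $x_*$ for both labels. The new units change the gradient by $O(\alpha)$ on bounded sets.

### A.4 Proof of Theorem 4

We use the following facts about complex affine varieties [10].

- If a variety is defined by $k$ polynomials of degree at most $D$, the degrees of its irreducible components sum to at most $D^k$.
- The closure of a linear image of an irreducible variety has degree at most that of the variety.
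- A proper irreducible subvariety of degree $D$ lies in a hypersurface of degree at most $D$.

We also use Warren's bound [21]: the complement of the zero set of a nonzero polynomial of degree at most $D$ in $\mathbb R^p$ has at most $(CD)^p$ connected components.

Pad the network so that its input dimension and hidden widths equal $h$. Suppose $N$ examples $(x_i,y_i)$ are shattered, and fix a weight vector for each pattern. Choose $c>0$ below all positive attacked margins that occur.

*Step 1: making the patterns stable.* Add a parameter $\theta$ and consider

$$J(w,x,z)=\ell(f(z),y)-\theta M(f(z),y)-\frac\lambda2\|z-x\|^2.$$

Here $w\in\mathbb R^p$ lists the weights and $\theta$, so $p\le dh^2+1$. For a fixed label, call $(w,x)$ *low* if every maximizer $z$ has margin less than $c$. Call it *high* if every maximizer has margin greater than $c$. Maximizers are locally bounded and their limits are maximizers, so both conditions are open.

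Let $z_0$ and $z_\theta$ be maximizers for the same weights at parameters $0$ and $\theta>0$. Adding the two optimality inequalities gives $M(f(z_\theta),y)\le M(f(z_0),y)$. Thus, for small $\theta>0$, examples with $M_f^\lambda\le0$ become low and the others remain high. All $2^N$ patterns of low and high occur.

*Step 2: the remaining pairs lie in a hypersurface.* Choose one polynomial branch for each hidden unit and for the loss. There are at most $3^{dh}$ choices $a$. Each gives polynomials $J_a$ and $M_a$ of degree $2^{O(d)}$. Since $\sigma_q$ is $C^1$, at every point the objective, its gradient in $z$, and the margin agree with those of some branch.

If $(w,x)$ is neither low nor high, then it has a maximizer with margin $c$, or two distinct maximizers. It therefore lies in the projection of a complex variety of one of the forms

$$\nabla_zJ_a(w,x,z)=0,\qquad M_a(w,z)=c, \tag{9}$$

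$$\nabla_zJ_a(w,x,z)=\nabla_zJ_b(w,x,z')=0,\qquad J_a(w,x,z)=J_b(w,x,z'). \tag{10}$$

In (10) we discard the irreducible components contained in $\{z=z'\}$. We claim that no remaining component of (9) or (10) has a Zariski-dense projection to $(w,x)$.

In (9), the gradient equations express $x$ as a polynomial in $(w,z)$. The polynomial $M_a-c$ is nonzero, since $M_a$ vanishes when the last layer is zero. So (9) has dimension less than $p+h$.

Suppose a remaining component of (10) had a dense projection. By generic smoothness, the projection would be a submersion at some smooth point with $z\ne z'$. There would then be local holomorphic solutions $z(w,x)\ne z'(w,x)$ of (10). Differentiate the last equation of (10) in $x$. The gradient equations cancel the terms containing derivatives of $z$ and $z'$, leaving $\lambda(z-x)=\lambda(z'-x)$. This is a contradiction.

Each system has at most $2h+1$ equations, and there are $2^{O(dh)}$ systems. The facts above give a nonzero polynomial $R_y(w,x)$ of degree $2^{O(dh)}$ that vanishes on every pair that is neither low nor high. Multiplying it by its conjugate makes it real.

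*Step 3: counting.* By openness, we may perturb the inputs and the $2^N$ parameter vectors, keeping all patterns, so that no $R_{y_i}(w,x_i)$ vanishes at these vectors.

The pattern is constant on each connected component of $\{w:\prod_iR_{y_i}(w,x_i)\ne0\}$. Warren's bound gives $2^N\le(N2^{O(dh)})^p$. Hence $N=O(p(dh+\log p))=O(d^2h^3)$. ∎

### A.5 Proof of Theorem 5

Let $\chi$ be the $C^1$ ramp from $0$ to $1$ across the interval of length $g$ between the supremum and the infimum that define $g$, whose derivative is a symmetric triangle of height $2/g$. Then

$$\mathbf 1\{M(z,y)\le0\}\le\chi(\ell(z,y))\le\mathbf 1\{M(z,y)\le\gamma\}. \tag{11}$$

**Lemma 7.** *If $U$ and $\tilde U$ are convex and Lipschitz on a compact interval $I$, then*

$$\Big|\int_I\chi(U')-\int_I\chi(\tilde U')\Big|\le\frac8g\,\|U-\tilde U\|_\infty.$$

*Proof.* Put $U_s=sU+(1-s)\tilde U$. The difference of the integrals is

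$$\int_0^1\int_I\chi'(U_s')\,(U-\tilde U)'\,d\nu\,ds.$$

Since $U_s'$ is monotone, $\chi'(U_s')$ is bounded by $2/g$ and has total variation at most $4/g$. Integrate by parts in $\nu$. The two boundary terms together contribute at most $(4/g)\|U-\tilde U\|_\infty$, and so does the remaining Stieltjes integral. ∎

For a network and an example, use the function $F$ of Appendix A.1 and define

$$U(\nu)=\max_\xi\ \nu F(\xi)-\tfrac12\|\xi\|^2,\qquad \nu\in I=[(1-\tau)/\lambda,\,1/\lambda].$$

The maximizers are the WRM attacks with penalty $1/\nu$, and they have norm at most $\Pi/\lambda$. The function $U$ is convex and Lipschitz, and the loss at any maximizer is a subgradient of $U$. For almost every $\nu$, all maximizers therefore have loss $U'(\nu)$.

Put $T_f(x,y)=\mathbb E_\nu\chi(U'(\nu))$. By (11),

$$\Pr_\nu\big(M_f^{1/\nu}\le0\big)\le T_f\le\Pr_\nu\big(M_f^{1/\nu}\le\gamma\big). \tag{12}$$

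For two networks in one cell of Lemma 1, we have $\|U-\tilde U\|_\infty\le d\omega\Pi\bar B/\lambda$. Since $|I|=\tau/\lambda$, Lemma 7 gives $|T_f-T_{\tilde f}|\le8d\omega\Pi\bar B/(\tau g)$.

On every sample, the $[0,1]$-valued class $\{T_f\}$ thus has sup-norm $\varepsilon$-covers of size at most $\exp(K^2/\varepsilon^2)$ for all $\varepsilon>0$, where

$$K=\frac{C\bar Bd\sqrt{(h+\log n)\Phi}}{\tau g}.$$

Dudley's entropy integral [5, Lemma A.5], truncated at $n^{-1/2}$, bounds the Rademacher complexity of this class by $C(1+K\log n)/\sqrt n$. With probability at least $1-\eta$, every true mean exceeds its empirical mean by at most twice this quantity plus $\sqrt{\log(1/\eta)/(2n)}$ [16, Theorem 3.3]. Combining this with (12) proves the theorem. ∎
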